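# The Cost of Privacy in an Arbitrary Norm: Sharp Rates for Regression and Mean Estimation with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk of differentially private linear regression and Gaussian mean estimation under an arbitrary norm on $\mathbb R^d$. In the low-dimensional regime, the squared risk has order $\sigma^2\{\mathbb E\|g\|^2/n+\lambda/(n^2\varepsilon^2)\}$, where $g$ is standard Gaussian and $\lambda$ is the first Dirichlet eigenvalue of the unit ball of the norm. The lower bound comes from a tracing attack and applies to $(\varepsilon,\delta)$-private estimators. We attain it with $\delta=0$, with no logarithmic loss, and without knowing the distribution or covariance of the design. The sampling term of our estimator can be brought within any fixed factor $1+\gamma$ of the least squares benchmark. Consequently pure, approximate and concentrated privacy have the same cost in every norm, and the tracing bound can be improved only by a constant.

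## 1 Introduction

The norm in which an estimate must be accurate depends on its use. Simultaneous inference on regression coefficients calls for the supremum norm, while prediction on a new population calls for a weighted Euclidean norm. Without privacy, least squares serves all such purposes. With privacy, the randomization has to be shaped to the loss. This paper finds the resulting minimax rate for every norm.

**Definition 1** ([15]). Two data sets of size $n$ are adjacent if they agree in all but one record. A randomized map $M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P\{M(D)\in S\}\le e^\varepsilon\,\mathbb P\{M(D')\in S\}+\delta$$
for all adjacent $D,D'$ and all measurable $S$. When $\delta=0$ we call $M$ pure $\varepsilon$-DP.

Cai, Wang and Zhang [11] formulate the private minimax risk for a general norm and study it for the Euclidean norm. For regression they prove a lower bound with privacy term $d^2/(n^2\varepsilon^2)$. The privacy term of their upper bound carries a further factor of at least $\log(1/\delta)\log^3n$. Their proof uses a $\cos^2$ prior, which is the squared Dirichlet ground state of a cube. Also, $d^2$ is the order of the Dirichlet eigenvalue of the Euclidean ball. These two observations suggest how far their argument can be taken.

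### Our contributions and related literature

Let $K$ be the unit ball of a norm $\|\cdot\|$, and put
$$w^2=\mathbb E\|g\|^2,\qquad \lambda=\inf_{0\ne f\in C_c^\infty(\operatorname{int}K)}\frac{\int|\nabla f|^2}{\int f^2}.$$
Under the conditions of Sections 3 and 4, both problems satisfy
$$\inf_M\sup_\theta\mathbb E\|M-\theta\|^2\asymp\sigma^2\Big(\frac{w^2}{n}+\frac{\lambda}{n^2\varepsilon^2}\Big),\tag{1.1}$$
with constants independent of the norm and the dimension.

**Lower bounds under privacy constraints.** Tracing attacks [10, 21, 11, 12] correlate the estimation error with the score of a record. We first pass the error through an arbitrary bounded vector field. Privacy then bounds the total variation of the error density, and an isoperimetric inequality produces $\lambda$.

**Differentially private algorithms.** Our main contribution is a pure DP estimator that attains this bound. For regression with an unknown sub-Gaussian design of covariance $\Sigma$, its risk is at most
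$$(1+\gamma)\frac{\sigma^2\,\mathbb E\|\Sigma^{-1/2}g\|^2}{n}+C_\gamma\frac{\sigma^2\lambda}{n^2\varepsilon^2}.$$
In particular, every logarithmic factor in the risk bound of [11, Theorem 4.2] can be removed. Our estimator is not computationally efficient.

The closest results beyond Euclidean loss concern means. Aumüller et al. [4] give upper bounds for weighted $\ell_p$ error under concentrated privacy, up to polylogarithmic factors. Dagan et al. [14] treat ellipsoidal norms. The privacy term of their sample complexity has a factor $\sqrt{\log(1/\delta)}$ in the upper bound and loses $\log^2d$ in the lower bound. They also ask for optimal bounds in $\ell_p$ norms. Formula (1.1) closes these gaps for Gaussian data in our regime. Both papers also cover $n\ll d$ and non-Gaussian data, which we do not.

### Other related literature

For Euclidean and Mahalanobis loss, robust statistics yield optimal or nearly optimal private estimators [23, 20, 3, 2], and [13] obtains the optimal leading constant for means. Unknown covariance in mean estimation is studied in [17]. The geometric study of worst-case linear queries goes back to [19].

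Several of our ingredients have precedents. Dirichlet ground states appear as least favorable priors in [5]. Ground states were proposed as privacy noise of least Fisher information in [16, 1]. Estimation in a general norm through linear functionals follows [24]. Private correction in rounds of decreasing size is used for the supremum norm in [18].

### Organization of the paper

Section 2 sets up the problem and the two methods. Sections 3 and 4 treat means and regression. Section 5 gives examples, Section 6 discusses limitations, and Section 7 contains the proofs.

### Notation

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball and $\operatorname{dist}$ for Euclidean distance. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $\omega(T)=\mathbb E\sup_{v\in T}\langle v,g\rangle$. A process $G$ on $B$ is called *$\tau$-sub-Gaussian* if it is continuous, $G(0)=0$, and $\|G(v)-G(v')\|_{\psi_2}\le\tau|v-v'|$.

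Constants $c,C,C_0,\dots$ depend only on the design constant $L$ below. The constants $C_\gamma$ and $n_\gamma$ may also depend on $\gamma$.

## 2 Problem Formulation

### 2.1 The cost of privacy in a norm

We observe $n$ independent records from one of two models, with $\sigma$ known.

- *Mean estimation:* $x_i\sim N(\theta,\sigma^2I_d)$. Here we set $\Sigma=I_d$ and $L=1$.
- *Linear regression:* $y_i=x_i^\top\theta+\xi_i$, where $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$.

As in [11], the regression design satisfies

**(D)** $\mathbb Ex=0$, $\ \|\langle u,x\rangle\|_{\psi_2}\le L|u|$ for all $u$, and $L^{-1}I\preceq\Sigma=\mathbb Exx^\top\preceq LI$.

The parameter space is $\Theta_r=\{|\theta|\le r\sigma\}$ with $r\ge1$, and $0<\varepsilon\le1$ throughout. The class of $(\varepsilon,\delta)$-DP estimators is $\mathcal M_{\varepsilon,\delta}$. Outside the theorem statements we rescale so that $\sigma=1$.

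Let $\kappa=\max_{u\in B}\|u\|$. There is a unit vector $u$ with $\|z\|\ge\kappa|\langle u,z\rangle|$ for all $z$, so $K$ lies in a slab of half-width $1/\kappa$. Hence
$$\kappa\le w,\qquad \kappa\le\tfrac2\pi\sqrt\lambda.\tag{2.1}$$
We also use the duality formula
$$\operatorname{dist}(z,\rho K)=\sup_{v\in B}\{\langle v,z\rangle-\rho\|v\|_*\}.\tag{2.2}$$

### 2.2 Construction of differentially private algorithms

The sensitivity of a statistic is its largest change between adjacent data sets. If $Q(z)$ has sensitivity at most $s$ for every $z$, then sampling with density proportional to $e^{-aQ(z)}$ is $2as$-DP [25]. Privacy parameters add under adaptive composition. Our first score is built from the following potential.

**Lemma 2.1.** Let $H>0$ and $\rho_0=\sqrt\lambda/H$. There is a convex 1-Lipschitz function $V\ge\operatorname{dist}(\cdot,\rho_0K)$ such that:

1. $\mathbb EV(z+sg)\le V(z)+Hs^2$ for all $z\in\mathbb R^d$ and $s>0$;
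2. the density $p\propto e^{-5HV}$ satisfies $\int e^{H\operatorname{dist}(z,\rho_0K)}p(z)\,dz\le2$.

Let $\bar\theta$ be the sample mean or the least squares estimator. For $H\asymp n\varepsilon$, a draw from $p(\cdot-\bar\theta)$ has the desired accuracy, but it is not private. Write $V(z)=\sup_{v\in B}\{\langle v,z\rangle-V^*(v)\}$, where $V^*$ is the convex conjugate. In this formula we replace $\langle v,\bar\theta\rangle$ by a bounded statistic $m_R(v)$ of sensitivity at most $2R^2/n$, defined in Sections 3.2 and 4.2.

The replacement leaves a Euclidean error of order $\varepsilon$, which can be far too large in the norm $\|\cdot\|$. We remove it in further rounds. Given $\gamma\in(0,1]$ and large constants $C_1,C_2,C_3$, set
$$\zeta=\frac1{\log(en)},\quad \tau=\frac\gamma{\sqrt n},\quad R_j=\frac{4^jC_1}{\gamma^2},\quad H=\frac{n\varepsilon}{80R_0^2},\quad b_j=C_2H\tau^2\,2^{-j^3},$$
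$$\tau_j=2^{-j}\tau+\sqrt{\zeta/n},\qquad \Delta_j=C_3\tau_jw,\qquad \rho_j=\rho_{j-1}+3\Delta_j.$$
Let $J$ be the least $j\ge0$ with $b_j\le\tau$. Let $\mathcal N_j$ be a maximal subset of $b_{j-1}B$ whose points are more than $\Delta_j$ apart in $\|\cdot\|$.

> **Algorithm 2.1.**
>
> 1. Compute the $\varepsilon/2$-DP pilot estimate $\tilde\theta$ of Lemma 7.2. Recenter the data by replacing $x_i$ with $x_i-\tilde\theta$ (means) or $y_i$ with $y_i-x_i^\top\tilde\theta$ (regression).
> 2. Draw $z_0\in\mathbb R^d$ with density proportional to $e^{-5HQ_0(z)}$, where
> $$Q_0(z)=\sup_{v\in B}\{\langle v,z\rangle-m_{R_0}(v)-V^*(v)\}.$$
> 3. For $j=1,\dots,J$, draw $z_j\in z_{j-1}-\mathcal N_j$ with probability proportional to $\exp\{-5H32^{-j}Q_j(z)\}$, where
> $$Q_j(z)=\sup_{v\in B}\{\langle v,z\rangle-m_{R_j}(v)-(\rho_j-\Delta_j)\|v\|_*\}.$$
> 4. Output $\hat\theta=\tilde\theta+z_J$.

Round $j\ge0$ has privacy parameter $2\cdot5H32^{-j}\cdot2R_j^2/n=2^{-j}\varepsilon/4$. The algorithm is therefore pure $\varepsilon$-DP on all inputs.

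### 2.3 Minimax lower bounds

We keep the prior of [11],
$$q(\theta)=\prod_{j=1}^d\sqrt d\,\cos^2\!\big(\pi\sqrt d\,\theta_j/2\big)\,\mathbf 1\{|\theta_j|\le d^{-1/2}\},$$
and make the attack nonlinear.

**Lemma 2.2.** In either model, let $\theta\sim q$ and $M\in\mathcal M_{\varepsilon,\delta}$. Every smooth, compactly supported $\phi:\mathbb R^d\to B$ satisfies
$$\mathbb E\,(\operatorname{div}\phi)(M-\theta)\le2\sqrt L\,n(\varepsilon+\delta\sqrt d)+\pi d.$$

The link to $\lambda$ is the reverse Cheeger inequality, due to Parini in the plane.

**Fact 2.1** ([8, Corollary 4.1]). For a bounded open convex set $\Omega$, the Dirichlet eigenvalue is at most $\frac{\pi^2}4\inf_{E\subseteq\Omega}\{\operatorname{Per}(E)/\operatorname{vol}(E)\}^2$.

By the coarea formula, every Lipschitz $f\ge0$ that vanishes outside $tK$ therefore satisfies
$$\int|\nabla f|\ge\frac{2\sqrt\lambda}{\pi t}\int f.\tag{2.3}$$

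## 3 The Cost of Privacy in Mean Estimation

### 3.1 Lower bound

**Theorem 3.1.** If $n\varepsilon\ge d$ and $0\le\delta\le\varepsilon/\sqrt d$, then for every norm
$$\inf_{M\in\mathcal M_{\varepsilon,\delta}}\sup_{\theta\in\Theta_r}\mathbb E\|M-\theta\|^2\ge c\,\sigma^2\Big(\frac{w^2}n+\frac\lambda{n^2\varepsilon^2}\Big).\tag{3.1}$$

The proof is in Section 7.2.

### 3.2 Private mean estimation

Fix an even $C^2$ function $\ell:\mathbb R\to[0,2]$ that equals $t^2/2$ on $[-1,1]$ and is constant outside $[-2,2]$. Put $\ell_R(t)=R^2\ell(t/R)$, and let $r_1$ be a large constant. For $y\in\mathbb R^n$ define
$$\Lambda^\pm(y)=\max_{|b|\le r_1}\Big\{\pm b-\frac1n\sum_i\ell_R(y_i-b)\Big\}.$$
Set $m_R(0)=0$. For $v\neq0$, set $m_R(v)=\frac{|v|}2\{\Lambda^+(y)-\Lambda^-(y)\}$ with $y_i=\langle v/|v|,x_i\rangle$.

**Theorem 3.2.** Suppose $n\ge d$ and $n\varepsilon\ge C_0d\log r$. For every norm and every $\gamma\in(0,1]$, there is a pure $\varepsilon$-DP estimator with
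$$\sup_{\theta\in\Theta_r}\mathbb E\|\hat\theta-\theta\|^2\le(1+\gamma)\frac{\sigma^2w^2}n+C_\gamma\frac{\sigma^2\lambda}{n^2\varepsilon^2}.$$

The proof is in Section 7.5. The condition on $n\varepsilon$ is void when $r=1$.

## 4 The Cost of Privacy in Linear Regression

### 4.1 Lower bound

**Theorem 4.1.** If $n\varepsilon\ge d$ and $0\le\delta\le\varepsilon/\sqrt d$, then (3.1) holds for regression under each design law satisfying (D), even if that law is known.

In both models, (3.1) also holds when $\mathcal M_{\varepsilon,\delta}$ is replaced by the class of estimators with $D_{\rm KL}(M(D)\,\|\,M(D'))\le\varepsilon^2$ for all adjacent $D,D'$.

The proof is in Section 7.2. When $\sigma=1$ and $n\varepsilon\ge d$, our condition on $\delta$ is implied by the remainder condition of [11, Theorem 4.1].

### 4.2 Private linear regression

The design law is unknown, so we cannot compute and subtract the bias of a clipped statistic. Instead we use the odd part of the Legendre transform of a bounded loss:
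$$\Lambda_R(v)=\max_{|b|\le r_1}\Big\{\langle v,b\rangle-\frac1n\sum_i\ell_R(y_i-x_i^\top b)\Big\},\qquad m_R(v)=\frac{\Lambda_R(v)-\Lambda_R(-v)}2.$$
For the unconstrained quadratic loss this is exactly $\langle v,\bar\theta\rangle$, since the other terms of the transform are even in $v$. The statistic of Section 3.2 is built from the intercept-only case. In both models, on every data set, $m_R(v)$ has sensitivity at most $2R^2/n$ and $|m_R(v)|\le r_1+R^2$.

**Theorem 4.2.** Suppose $n\ge d\log(en)$ and $n\varepsilon\ge C_0d\log r$. For every norm and every $\gamma\in(0,1]$, there is a pure $\varepsilon$-DP estimator such that, for every design law satisfying (D),
$$\sup_{\theta\in\Theta_r}\mathbb E\|\hat\theta-\theta\|^2\le(1+\gamma)\frac{\sigma^2\,\mathbb E\|\Sigma^{-1/2}g\|^2}n+C_\gamma\frac{\sigma^2\lambda}{n^2\varepsilon^2}.$$

The proof is in Section 7.5. The requirement $n\gtrsim d\log n$ also appears in [11, Theorem 4.2].

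Since $\mathbb E\|\Sigma^{-1/2}g\|^2\asymp w^2$, the four theorems prove (1.1). Pure $\varepsilon$-DP implies $\varepsilon^2/2$-zero-concentrated DP, which implies the divergence bound in Theorem 4.1 [9]. So (1.1) holds for concentrated privacy too. For these two models, this supplies the comparison with concentrated privacy that [11] proposes in its discussion.

## 5 Examples

**Proposition 5.1.** Suppose the norm is invariant under sign changes of the coordinates, and let $\lambda_\square=\inf\{\sum_jt_j^{-2}:\|t\|\le1\}$. Then $\lambda_\square/16\le\lambda\le\pi^2\lambda_\square/4$.

For $\|u\|=\|(a_ju_j)_j\|_p$, Hölder's inequality and its equality case give $\lambda_\square=\|a\|_{2p/(p+2)}^2$. Together with the rotation invariance of $\lambda$, this gives the following orders.

| Norm | $w^2$ | $\lambda$ |
|---|---|---|
| $\ell_2$ | $d$ | $d^2$ |
| $\ell_\infty$ | $\log(ed)$ | $d$ |
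| $\ell_p$ | $\min\{p,\log(ed)\}\,d^{2/p}$ | $d^{1+2/p}$ |
| $(u^\top\Gamma u)^{1/2}$ | $\operatorname{tr}\Gamma$ | $(\operatorname{tr}\Gamma^{1/2})^2$ |

The last row is prediction error on a population with covariance $\Gamma$.

It also separates the two lower-bound methods of [11], even for pure privacy. Take the mean model with $r=1$ and $\Gamma=\operatorname{diag}(j^{-2})$. By the classical entropy bound for this ellipsoid, $N$ points with Euclidean diameter $t$ and $\|\cdot\|$-separation $a$ satisfy $\log N\lesssim t/a$. The privacy condition of the packing lemma in [11] is $n\varepsilon t\lesssim\log N$, so it yields only $a\lesssim1/(n\varepsilon)$. The true privacy error has order $\log(ed)/(n\varepsilon)$.

## 6 Discussion

For these two models, tracing gives the correct rate in every norm, and allowing $\delta\le\varepsilon/\sqrt d$ gains at most a constant factor. Some distributional assumption is needed for this conclusion. For coordinatewise sub-Gaussian means, [11, Theorem 3.1] shows that a factor $\log(1/\delta)$ is unavoidable.

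Our estimator depends on the norm and on $\sigma,L,r$. Its constants are large, and we do not give a polynomial-time implementation. We also do not determine the rate when $n\varepsilon<d$.

## 7 Proofs

### 7.1 Auxiliary results

We use four standard facts.

- **(F1)** If $F$ is $s$-Lipschitz, then $\log\mathbb Ee^{F(g)}\le\mathbb EF(g)+s^2/2$ [6, Theorem 5.5].
- **(F2)** If $G$ is $\tau$-sub-Gaussian and $\emptyset\ne T\subseteq B$, then $\sup_T|G|\le C\tau\{\omega(T)+s\}$ with probability at least $1-4e^{-s^2}$. This is Talagrand's comparison inequality [26, Sections 8.5–8.6].
- **(F3)** A subset of $bB$ whose points are more than $\Delta$ apart in $\|\cdot\|$ has at most $\exp\{C(bw/\Delta)^2\}$ points. This is the dual Sudakov inequality [22, Section 3.3].
- **(F4)** Consider a $k\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t}$, its singular values lie within $C(\sqrt d+\sqrt t)$ of $\sqrt k$ [26, Theorem 4.6.1].

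**Lemma 7.1.** There is a universal $c_0>0$ with the following property. Let $G$ be $\tau$-sub-Gaussian, let $\Phi:B\to[0,\infty]$ vanish somewhere, and let $b>0$. If $\omega(\{\Phi\le u\})\le c_0u/\tau$ for all $u\ge b$, then
$$\mathbb P\Big\{\sup_{v\in B}\big(|G(v)|-\Phi(v)\big)>b\Big\}\le Ce^{-cb^2/\tau^2}.$$

*Proof.* Let $T_k=\{\Phi\le2^kb\}$ for $k\ge0$. For small $c_0$, (F2) gives $\sup_{T_k}|G|\le2^{k-1}b$ except with probability $4\exp(-c4^kb^2/\tau^2)$. When all these bounds hold, $|G|\le b$ on $T_0$ and $|G|\le\Phi$ elsewhere. Summing over $k$ proves the claim for $b\ge\tau$. For $b<\tau$ it is trivial. ∎

### 7.2 Proofs of the lower bounds

*Proof of Lemma 2.2.* The prior $q$ is $C^1$ and supported in $B$. Each factor has Fisher information $\pi^2d$, so $\mathbb E|\nabla\log q|\le\pi d$.

Let $f_\theta$ be the density of the sample. The score of record $i$ is $U_i=x_i-\theta$ or $U_i=(y_i-x_i^\top\theta)x_i$. It has mean zero and covariance $\Sigma$. For fixed data and output, the $\theta$-divergence of $\phi(M-\theta)f_\theta\,q(\theta)$ integrates to zero. Hence
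$$\mathbb E\,(\operatorname{div}\phi)(M-\theta)=\sum_i\mathbb ET_i+\mathbb E\langle\phi(M-\theta),\nabla\log q\rangle,\qquad T_i=\langle\phi(M-\theta),U_i\rangle.\tag{7.1}$$

Define $T_i'$ in the same way, with $M$ run after record $i$ has been replaced by an independent copy. Given $\theta$, that run is independent of $U_i$. Thus $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt L$.

Given $\theta$ and both data sets, $T_i$ and $T_i'$ are the same function of the respective outputs, and this function is bounded by $|U_i|$. Integrating the privacy inequality over the level sets of its positive and negative parts gives
$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\mathbb E|T_i'|+2\delta\,\mathbb E|U_i|\le2\sqrt L(\varepsilon+\delta\sqrt d).$$
Substitute this in (7.1). ∎

*Proof of Theorems 3.1 and 4.1.* We treat the two terms separately.

*Privacy term.* Under the hypotheses, the bound in Lemma 2.2 is at most $Cn\varepsilon$.

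The same holds under the divergence constraint. Indeed, $T_i'$ is centered and sub-exponential, so the Donsker–Varadhan inequality gives $t\,\mathbb ET_i\le\varepsilon^2+\log\mathbb Ee^{tT_i'}\le\varepsilon^2+Ct^2$ for $0<t\le c$. Take $t=c\varepsilon$ and use (7.1).

Let $E=M-\theta+sg$, with $s>0$ and $g$ independent, and let $p_s$ be its smooth density. Apply the bound to translates of $\phi$ and average. Taking the supremum over $\phi$ then gives $\int|\nabla p_s|\le Cn\varepsilon$.

We may assume that $t=4\,\mathbb E\|E\|$ is finite. Put $h=2\sqrt\lambda/\pi$ and $\chi(z)=\min\{1,(2-\|z\|/t)_+\}$. By (2.1), $|\nabla\chi|\le(h/t)\mathbf 1\{\|z\|\ge t\}$ almost everywhere. Markov's inequality gives $\mathbb P(\|E\|\ge t)\le1/4$. Applying (2.3) to $\chi p_s$ yields
$$\frac h{2t}\cdot\frac34\le\int|\nabla(\chi p_s)|\le Cn\varepsilon+\frac h{4t}.$$
Thus $t\ge h/(8Cn\varepsilon)$. Letting $s\to0$ gives $\mathbb E\|M-\theta\|\ge c\sqrt\lambda/(n\varepsilon)$.

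*Sampling term.* Now take $\theta\sim N(0,I/(16n))$. Since $d\le n$, we have $\theta\in B$ with probability at least $15/16$. The posterior is Gaussian. With probability at least $7/8$ its covariance dominates $I/(Cn)$, by (F4) in the regression case.

The median of $\|g\|$ is at least $\kappa/2$, and it is at least $w-C\kappa$ by (F1). So it is at least $cw$. Anderson's inequality now shows that $\|M-\theta\|\ge cw/\sqrt n$ and $\theta\in B$ hold together with probability at least $7/16-1/16$.

The larger of the two squared-risk bounds is at least half their sum. ∎

### 7.3 Proof of Lemma 2.1

Let $\psi$ be the first Dirichlet eigenfunction of $\Omega=\operatorname{int}(\rho_0K)$, normalized to have maximum one and extended by zero. Its eigenvalue is $H^2$. It is continuous, positive on $\Omega$, and log-concave [7, Theorem 6.1]. The heat semigroup dominates the Dirichlet heat semigroup, so
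$$\mathbb E\psi(y+sg)\ge e^{-H^2s^2/2}\psi(y).$$

Define
$$V(z)=\min_{y\in\Omega}\{-H^{-1}\log\psi(y)+|z-y|\}.$$
This function is convex and 1-Lipschitz, and it dominates $\operatorname{dist}(\cdot,\rho_0K)$. If $y_z$ attains the minimum, then $e^{-HV(z+sg)}\ge\psi(y_z+sg)e^{-H|z-y_z|}$. Taking expectations and using (F1),
$$e^{-HV(z)-H^2s^2/2}\le\mathbb Ee^{-HV(z+sg)}\le e^{-H\,\mathbb EV(z+sg)+H^2s^2/2}.$$
This proves part 1.

Letting $s\to0$ in part 1 shows that the distributional Laplacian of $V$ is at most $2H$. Since $\nabla V$ is bounded,
$$-\int\langle\nabla V,\nabla f\rangle\le2H\int f\qquad\text{for all nonnegative }f\in W^{1,1}(\mathbb R^d).$$
Take $f=\exp\{H\operatorname{dist}(\cdot,\rho_0K)-5HV\}$. Both $f$ and its gradient decay exponentially.

For $z\notin\rho_0K$, the function $V$ decreases at unit rate from $z$ toward $y_z$. Hence $|\nabla V|=1$ almost everywhere outside $\rho_0K$, and there $-\langle\nabla V,\nabla f\rangle\ge4Hf$. On $\Omega$ we have $-\langle\nabla V,\nabla f\rangle\ge0$.

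It follows that $4\int_{\Omega^c}f\le2\int f$. Therefore $\int f\le2\int_\Omega f\le2\int e^{-5HV}$, which is part 2. ∎

### 7.4 The pilot estimate and the statistics $m_R$

Assume the hypotheses of Theorem 3.2 or 4.2, and that $n$ exceeds a large constant.

**The good event.** In regression, let $X$ be the design matrix and $X_S$ its rows indexed by $S$. For $\eta>0$, let $\mathcal E_\eta$ be the event that $|\xi|\le3\sqrt n$, that $X^\top X\succeq(1-C\sqrt\eta)n\Sigma$, and that
$$X^\top X\succeq\frac nAI,\qquad\|X_S\|_{\rm op}^2\le An\big(\sqrt{|S|/n}+\eta\big)\quad\text{for all }S.\tag{7.2}$$
For a suitable constant $A\ge 1$ and all $d/n\le\eta\le c$,
$$\mathbb P(\mathcal E_\eta^c)\le Ce^{-\eta n}.\tag{7.3}$$
To see this, apply (F4) to $X\Sigma^{-1/2}$ with $t=\eta n$. Then apply it to each $k$-row submatrix with $t=2k\log(en/k)+\eta n$. A union bound and the inequality $u\log(e/u)\le2\sqrt u$ on $(0,1]$ give (7.3).

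In the mean model, let $Z$ have rows $x_i-\theta$ and put $\mathcal E_\eta=\{\|Z\|_{\rm op}\le3\sqrt n\}$. Since $d\le n$, this event fails with probability at most $e^{-n/2}$, so (7.3) holds for all $\eta\le1/2$. For each unit vector $u$, the numbers $\langle u,x_i\rangle$ form an intercept-only regression with noise $Zu$. Its design satisfies (7.2) with $A=1$.

**Lemma 7.2.** There are a constant $r_0$ and an $\varepsilon/2$-DP estimator $\tilde\theta\in rB$ such that $r^2\,\mathbb P(|\tilde\theta-\theta|>r_0)\le C/(n\varepsilon)^2$.

*Proof.* Choose a small constant $\eta$ with $A(\sqrt\eta+\eta)\le1/(2A)$, and a large constant $a$. In regression, let $N(b)$ count the indices with $|y_i-x_i^\top b|>a$. In the mean model, let $N(b)$ be the maximum over unit $u$ of the number of indices with $|\langle u,x_i-b\rangle|>a$.

Work on $\mathcal E_\eta$. If $|b-\theta|\le1$, each residual vector has length at most $C\sqrt n$, so $N(b)\le\eta n/2$ for large $a$. If $N(b)\le\eta n$, delete the rows with large residuals. By (7.2), the remaining Gram matrix dominates $nI/(2A)$. Hence $|b-\theta|\le r_0:=\sqrt{2A}(a+3)$.

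If $r\le r_0$, take $\tilde\theta=0$. Otherwise, sample from a 1-net of $rB$ of size at most $(3r)^d$, with weights $e^{-\varepsilon N(b)/4}$. The failure probability is at most $Ce^{-\eta n}+(3r)^de^{-\eta n\varepsilon/8}$. For large $C_0$, this is at most $Cr^{-2}e^{-cn\varepsilon}$. ∎

The next lemma is deterministic. Write $X^+=(X^\top X)^{-1}X^\top$.

**Lemma 7.3.** The constants $r_1$ and $C_1$ can be chosen so that the following holds. Let $X$ satisfy (7.2) with $\eta\le c$, and let $R\ge C_1$. If $y=X\theta+\xi$ with $|\theta|\le r_0$ and $|\xi|\le3\sqrt n$, then
$$m_R(v)-\langle v,X^+y\rangle=F(v,\xi)\qquad(v\in B),$$
where $F$ does not depend on $\theta$, is odd in $\xi$, and vanishes at $v=0$. Moreover, $F(v,\cdot)-F(v',\cdot)$ is Lipschitz with constant $C|v-v'|\sqrt{(R^{-1}+\eta)/n}$.

*Proof.* Let $\mathcal L(h)=n^{-1}\sum_i\ell_R(\xi_i-x_i^\top h)$. Since $|\ell_R'(t)|\le C|t|$, we have $|\nabla\mathcal L(0)|\le C'$ for a constant $C'$ independent of $R$. Fix $r_1>2\max\{r_0,4A(1+C')\}$.

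For $|h|\le2r_1$, the vector $\xi-Xh$ has length at most $C\sqrt n$. So at most $Cn/R^2$ of its entries exceed $R$ in absolute value. The matrix $W=\operatorname{diag}\{\ell_R''(\xi_i-x_i^\top h)\}$ is bounded and equals one at all other indices. By (7.2),
$$\|(W-I)X\|_{\rm op}\le C\sqrt{n(R^{-1}+\eta)}.\tag{7.4}$$
For large $C_1$ and small $\eta$, it follows that $\nabla^2\mathcal L=X^\top WX/n\succeq I/(2A)$ on $2r_1B$.

Let $\Lambda^0(v,\xi)$ be the maximum of $\langle v,h\rangle-\mathcal L(h)$ over $2r_1B$. By strong concavity, the maximizer $h(v,\xi)$ is unique and has norm at most $4A(1+C')<r_1/2$. It is therefore interior, and $\theta+h(v,\xi)\in r_1B$. Since $r_1B-\theta\subseteq2r_1B$, we obtain $\Lambda_R(v)=\langle v,\theta\rangle+\Lambda^0(v,\xi)$.

The loss is even, so $\Lambda^0(-v,\xi)=\Lambda^0(v,-\xi)$. Hence
$$F(v,\xi)=\tfrac12\{\Lambda^0(v,\xi)-\Lambda^0(v,-\xi)\}-\langle v,X^+\xi\rangle,$$
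which has the first three properties.

By the envelope theorem, $\nabla_vF=\frac12\{h(v,\xi)-h(v,-\xi)\}-X^+\xi$. Implicit differentiation of $\nabla\mathcal L(h)=v$ gives $\partial_\xi h=(X^\top WX)^{-1}X^\top W$. Thus
$$\partial_\xi h-X^+=(X^\top WX)^{-1}X^\top(W-I)(I-XX^+).$$
By (7.4), $\|\partial_\xi\nabla_vF\|_{\rm op}\le C\sqrt{(R^{-1}+\eta)/n}$. Integrating along segments in $v$ and in $\xi$ finishes the proof. ∎

**Lemma 7.4.** For each $j\ge0$ there is a $C\tau_j$-sub-Gaussian process $G_j$, determined by the noise and the design alone, with the following property. On $\mathcal E_\zeta$, for every parameter value with $|\theta|\le r_0$,
$$m_{R_j}(v)=\langle v,\bar\theta\rangle+G_j(v)\qquad\text{for all }v\in B.$$

*Proof.* Let $\Pi$ be the projection onto the ball of radius $3\sqrt n$ in $\mathbb R^n$. Take $F$ from Lemma 7.3 with $R=R_j$ and $\eta=\zeta$, and note that $\sqrt{(R_j^{-1}+\zeta)/n}\le\tau_j$.

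In regression, put $G_j(v)=F(v,\Pi\xi)$ if $X$ satisfies (7.2), and $G_j=0$ otherwise. Given $X$, each increment is an odd Lipschitz function of $\xi$. It is therefore centered, and (F1) gives the claim.

For means, let $f(\xi)=F(1,\Pi\xi)$ for the intercept-only design, and put $G_j(v)=|v|f(Zv/|v|)$. The function $f$ is odd and $C\tau_j$-Lipschitz. Hence $\|f(Zu)\|_{\psi_2}\le C\tau_j$ for unit $u$.

For increments on the sphere we use the rotation argument of Maurey and Pisier. Along a unit-speed great circle $u(t)$, the vectors $Zu(t)$ and $Zu'(t)$ are independent standard Gaussians. So $\langle\nabla f(Zu(t)),Zu'(t)\rangle$ has $\psi_2$-norm at most $C\tau_j$. Integration gives $\|f(Zu_1)-f(Zu_0)\|_{\psi_2}\le C\tau_j|u_1-u_0|$. When $d=1$, this follows directly from the preceding bound.

The two bounds prove the claim, because $|v'|\cdot\big|v/|v|-v'/|v'|\big|\le2|v-v'|$. ∎

### 7.5 Proof of Theorems 3.2 and 4.2

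Since $b_0/\tau\le C_2\sqrt n$, we have $J\le C\{\log(en)\}^{1/3}$. Choose $n_\gamma$ so that, for $n\ge n_\gamma$, Section 7.4 applies and $(J+1)\sqrt\zeta\le\gamma$.

If $n<n_\gamma$, then $r\le C_\gamma$, and the estimator $0$ satisfies both theorems by (2.1). Otherwise we use Algorithm 2.1. Then $\sum_{j\le J}\tau_j\le3\tau$, and so
$$\rho_J\le\sqrt\lambda/H+C\tau w.\tag{7.5}$$

Let $\mathcal G=\mathcal E_\zeta\cap\{|\tilde\theta-\theta|\le r_0\}$, and let $\bar\theta$ be computed from the recentered data. Recentering changes neither the noise nor the design, so the identity of Lemma 7.4 holds on $\mathcal G$. We track the Euclidean excess
$$e_j=\operatorname{dist}(z_j-\bar\theta,\rho_jK).$$

**Step 1: the first draw.** For fixed $z$, put $\Phi_z(v)=V(z)+V^*(v)-\langle v,z\rangle$. This function is nonnegative and vanishes at the subgradients of $V$ at $z$.

If $\Phi_z(v)\le u$, then $s\langle v,g\rangle\le V(z+sg)-V(z)+u$. Lemma 2.1(1) therefore gives
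$$\omega(\{\Phi_z\le u\})\le\inf_{s>0}(Hs+u/s)=2\sqrt{Hu}.$$
Let $\Xi(z)=\sup_v\{|G_0(v)|-\Phi_z(v)\}$. By Lemma 7.1, $\mathbb P\{\Xi(z)>b\}\le Ce^{-cb^2/\tau^2}$ for $b\ge CH\tau^2$. Integrating this tail gives, for every $z$,
$$\mathbb Ee^{10H\Xi(z)}\le Ce^{CH^2\tau^2}.\tag{7.6}$$

On $\mathcal G$ we have $Q_0(\bar\theta+z)=V(z)+\sup_v\{-G_0(v)-\Phi_z(v)\}$. The supremum is at most $\Xi(z)$. Evaluating it at a subgradient shows that it is at least $-\Xi(z)$. Thus the conditional density of $z_0-\bar\theta$ at $z$ is at most
$$\frac{p(z)e^{5H\Xi(z)}}{\int pe^{-5H\Xi}}\le p(z)\int p(z')e^{5H\{\Xi(z)+\Xi(z')\}}\,dz',$$
by Jensen's inequality. By Cauchy–Schwarz and (7.6), the right side has expectation at most $Ce^{CH^2\tau^2}p(z)$. With $C_2$ large, Lemma 2.1(2) now gives
$$\mathbb P(\mathcal G,\ e_0>b)\le Ce^{CH^2\tau^2-Hb}\le Ce^{-Hb/2}\qquad(b\ge b_0).\tag{7.7}$$

**Step 2: one correction.** We claim that, for $1\le j\le J$ and $b_j\le b\le b_{j-1}$,
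$$\mathbb P(\mathcal G,\ e_{j-1}\le b_{j-1},\ e_j>b)\le Ce^{-cb^2/\tau^2}.\tag{7.8}$$

The set $\{v:\Delta_j\|v\|_*\le u\}$ has Gaussian width at most $u/(C_3\tau_j)$. For large $C_3$, Lemma 7.1 shows that
$$|G_j(v)|\le\Delta_j\|v\|_*+b/4\qquad\text{for all }v\in B,$$
except with probability $Ce^{-cb^2/\tau^2}$. On this event and $\mathcal G$, formula (2.2) gives, for all $z$,
$$\operatorname{dist}(z-\bar\theta,\rho_jK)-\frac b4\le Q_j(z)\le\operatorname{dist}\big(z-\bar\theta,(\rho_{j-1}+\Delta_j)K\big)+\frac b4.$$

Suppose $e_{j-1}\le b_{j-1}$. Then $z_{j-1}-\bar\theta\in\rho_{j-1}K+b_{j-1}B$. By maximality, $\mathcal N_j$ is a $\Delta_j$-net of $b_{j-1}B$, so some candidate has score at most $b/4$. Any candidate giving $e_j>b$ has score above $3b/4$. The conditional probability of selecting such a candidate is therefore at most $|\mathcal N_j|\exp(-\tfrac52H32^{-j}b)$.

By (F3) and $\tau_j\ge2^{-j}\tau$,
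$$\log|\mathcal N_j|\le\frac{C4^jb_{j-1}^2}{C_3^2\tau^2}=\frac{CC_2}{C_3^2}\,4^j\,2^{j^3-2(j-1)^3}Hb_j\le H32^{-j}b_j.$$
The last step holds for large $C_3$, because $128^j2^{j^3-2(j-1)^3}$ is bounded in $j$. Finally, $H32^{-j}\ge cb_{j-1}/\tau^2\ge cb/\tau^2$. This proves (7.8).

**Step 3: all corrections.** The rounds after round $j$ move the estimate by at most $\sum_{i\ge j}b_i\le2b_j$ in Euclidean norm. Hence $e_J\le e_j+2b_j$.

Let $u\ge\tau$. If $u\ge b_0$, then (7.7) gives $\mathbb P(\mathcal G,\ e_J>3u)\le Ce^{-Hu/2}$.

Otherwise, choose $j\le J$ with $b_j\le u<b_{j-1}$. Apply (7.7) at $b_0$, noting that $Hb_0=b_0^2/(C_2\tau^2)$. Apply (7.8) at $b_i$ in each round $1\le i<j$, and at $u$ in round $j$. This gives
$$\mathbb P(\mathcal G,\ e_J>3u)\le C\sum_{i<j}e^{-cb_i^2/\tau^2}+Ce^{-cu^2/\tau^2}\le Ce^{-cu^2/\tau^2}.$$

Integrating both tails yields $\mathbb E[e_J^2;\mathcal G]\le C(\tau^2+H^{-2})$. Since $\|z_J-\bar\theta\|\le\rho_J+\kappa e_J$, the bounds (2.1) and (7.5) give
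$$\mathbb E[\|z_J-\bar\theta\|^2;\mathcal G]\le C\Big(\frac{\gamma^2w^2}n+\frac\lambda{H^2}\Big).\tag{7.9}$$

**Step 4: the risk on $\mathcal G$.** The vector $\tilde\theta+\bar\theta-\theta$ is the error of the ordinary sample mean or least squares estimator. Given a design allowed by $\mathcal E_\zeta$, it is centered Gaussian with covariance at most $(1+C\gamma)\Sigma^{-1}/n$.

Second moments of Gaussian norms increase with the covariance. In particular, $w^2\le L\,\mathbb E\|\Sigma^{-1/2}g\|^2$. Using (7.9) and $(a+b)^2\le(1+\gamma)a^2+2b^2/\gamma$, we obtain
$$\mathbb E[\|\hat\theta-\theta\|^2;\mathcal G]\le(1+C\gamma)\frac{\mathbb E\|\Sigma^{-1/2}g\|^2}n+C_\gamma\frac\lambda{n^2\varepsilon^2}.$$

**Step 5: the risk off $\mathcal G$.** On every data set, $|Q_0-V|\le a:=r_1+R_0^2$. Hence $z_0$ has conditional density at most $e^{10Ha}p$. By Lemma 2.1(2), $\operatorname{dist}(z_0,\rho_0K)$ exceeds $10a+b$ with conditional probability at most $2e^{-Hb}$. Also $|z_J-z_0|\le2b_0\le C$.

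Given the data and the pilot, it follows that $\mathbb E\|z_J\|^2\le C_\gamma(\kappa^2+\lambda/H^2)$. Therefore
$$\mathbb E[\|\hat\theta-\theta\|^2;\mathcal G^c]\le C_\gamma\Big\{\frac\lambda{H^2}+\kappa^2\,\mathbb P(\mathcal E_\zeta^c)+\kappa^2r^2\,\mathbb P(|\tilde\theta-\theta|>r_0)\Big\}.$$
By (7.3), Lemma 7.2 and (2.1), this is at most $C_\gamma\lambda/(n^2\varepsilon^2)$. Adding Step 4 and replacing $\gamma$ by $\gamma/C$ completes the proof. ∎

### 7.6 Proof of Proposition 5.1

If $\|t\|\le1$, then $K$ contains the box $\prod_j[-|t_j|,|t_j|]$. Its eigenvalue is $\frac{\pi^2}4\sum_jt_j^{-2}$, which gives the upper bound.

Conversely, let $f\in C_c^\infty(\operatorname{int}K)$ satisfy $\int f^2=1$, and let $Y$ have density $f^2$. The density of $Y_j$ is at most $\frac12\int|\partial_j(f^2)|\le\|\partial_jf\|_{L^2}$. Hence $t_j:=\mathbb E|Y_j|\ge1/(4\|\partial_jf\|_{L^2})$. By sign invariance and convexity, $t\in K$. Thus $\lambda_\square\le16\int|\nabla f|^2$. ∎
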